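# The optimal omega ratio under bid-ask spreads: Dimension-free relationships with the Sharpe ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** In many frictionless continuous time models the omega ratio can be made arbitrarily large, because no stochastic discount factor is bounded both above and away from zero. This paper adds a bid-ask spread to continuous Itô prices, with any number of assets and any correlations. The optimal omega is then controlled by one function, the best Sharpe ratio $\lambda(\kappa)$ that remains when the trading cost is charged $\kappa$ times per unit of time. For spreads fixed in money units we prove two results. First, if $\lambda$ is finite and square integrable at infinity then the optimal omega is finite, and no upper bound on $\lambda$ failing this integral test guarantees it. Second, if drifts and volatilities are constant then the logarithm of the optimal omega over the horizon $T$ lies between $F(T/88)$ and $F(CT)$, where $F(T)=T\sup_{\kappa\ge 1/T}(\sqrt\kappa\,\lambda(\kappa)+\lambda(\kappa)^2)$ and $C$ is a universal constant. For spreads proportional to prices, the integral test remains sufficient if drifts are bounded. In every non-degenerate multi-asset Black and Scholes model we identify the logarithm of the optimal omega, up to universal factors, as the spread tends to zero.

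**Key words** Omega Ratio, Sharpe Ratio, Stochastic Discount Factor, Transaction Costs, Large Markets.

**A.M.S. Classification.** 91G10, 91G15, 60H30, 46B70.

**J.E.L. Classification** G11, G12, C61.

## 1 Introduction

The omega ratio divides the expected gain above a threshold by the expected loss below it (Bernardo and Ledoit, 2000, Keating and Shadwick, 2002). Its best value in a market is tied to the range of the stochastic discount factor (SDF), just as the best Sharpe ratio is tied to the variance of the SDF (Hansen and Jagannathan, 1991).

Balbás *et al.* (2018) proved that the optimal omega of a complete market is the essential supremum of the SDF divided by its essential infimum. It is therefore infinite in the Black and Scholes (B&S) model with a non-null risk premium, a fact also found in Biagini and Pınar (2013). Balbás *et al.* (2018) showed that return constraints and coherent risk constraints do not help, and they left open whether the models can be modified so as to remove this pathology.

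A bid-ask spread is a natural modification. Under a spread, an SDF is a density which turns some process lying between bid and ask into a martingale (Jouini and Kallal, 1995). Balbás *et al.* (2013) showed that two-sided bounds on such a density are still needed to exclude good deals. Related dualities appear in Bielecki *et al.* (2013) and Arduca and Munari (2023), and variance bounds in Luttmer (1996). These results do not say which continuous time models have a bounded SDF. Guasoni *et al.* (2008) constructed SDFs for very general prices, and Klein *et al.* (2014) studied their contiguity along sequences of markets, but neither paper estimates their range.

The closest quantitative work we know is Guasoni and Mayerhofer (2019). For one B&S asset with spread $\varepsilon$ they found that the best long-run expected return has order $\mu^{3/2}/(\sigma\sqrt\varepsilon)$. The same scale will appear here for omega. Our main concern is what replaces it when there are many correlated assets or random coefficients. Different portfolios are then profitable over very different holding periods, and one must decide whether their contributions to omega accumulate. We will see that they can accumulate under random coefficients, and that they do not under constant ones.

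The paper is organized as follows. Section 2 introduces the market and the net Sharpe ratio $\lambda(\kappa)$. Section 3 constructs SDFs which stay between two moving barriers.

Section 4 contains the main results. The first three concern spreads fixed in money units. Theorem 8 bounds the optimal omega of a general Itô market in terms of $\int\lambda(\kappa)^2d\kappa$, and Theorem 9 shows that this integral test cannot be improved. Theorem 11 deals with constant coefficients. It replaces the integral with a supremum and gives a matching lower bound, with constants that do not depend on the number of assets, the correlations, the spreads or the horizon. Hence a one-parameter family of static mean-variance problems gives the order of the logarithm of the optimal dynamic omega.

Theorem 14 transfers the upper bounds to proportional spreads, at the price of an extra term involving the largest drift. For the B&S model it also gives the matching lower bound in the small spread limit. Corollary 15 covers the Heston model with a constant positive premium and non-positive correlation.

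Section 5 gives applications to option markets and large portfolios, and Section 6 concludes.

## 2 Background and notation

Fix $T>0$ and a filtered space $(\Xi,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions and carrying a finite-dimensional Brownian motion $W$. The discounted prices of $d$ assets follow
$$dP_t=\mu_t\,dt+\sigma_t\,dW_t,\qquad \mathbb E\Big(\sup_{t\le T}|P_t|\Big)<\infty ,\tag{1}$$
where $\mu$ and $\sigma$ are progressively measurable. The symbols $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ denote the Euclidean, sum and maximum norms.

Trading $h\in\mathbb R^d$ costs $\|h\|$, where $\|\cdot\|$ is an arbitrary norm with dual norm $\|\cdot\|_*$. The main example is $\|h\|=\sum_i\varepsilon_i|h_i|$, with $\varepsilon_i$ the half-spread of asset $i$. A constant is called *universal* if it depends on none of these data.

A strategy consists of stopping times $0\le\tau_0\le\dots\le\tau_N\le T$ and bounded $\mathcal F_{\tau_j}$-measurable positions $h_j$, with $h_{-1}=h_N=0$. Its gain is
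$$X=-\sum_{j=0}^N\big((h_j-h_{j-1})\cdot P_{\tau_j}+\|h_j-h_{j-1}\|\big).$$
The *optimal omega ratio* $\Omega^*$ is the least $\beta\ge1$ such that every gain satisfies $\mathbb E(X^+)\le\beta\,\mathbb E(X^-)$ or, equivalently,
$$\mathbb E(X)\le(\beta-1)\,\mathbb E(X^-).\tag{2}$$
We set $\Omega^*=\infty$ if there is no such $\beta$.

Balbás *et al.* (2018) maximize $\Omega_k(y)=\mathbb E((y-k)^+)/\mathbb E((k-y)^+)$ for a threshold $k$ above the capital $C_0$. We have $\Omega_k(C_0+X)\le\Omega^*$, and $\Omega_k(C_0+nX)\to\Omega_0(X)$ as $n\to\infty$ if $X\ne0$. Thus, whenever $\Omega^*>1$, it is the value of their price-constrained problem in our market.

An *SDF* is a bounded $\mathcal F_T$-measurable $z>0$ with $\mathbb E(z)=1$ for which some martingale $M$ under $d\mathbb Q=z\,d\mathbb P$ satisfies $\|M_t-P_t\|_*\le1$ for all $t$. Write $\|z\|_\infty$ and $\|z\|_0$ for the essential supremum and infimum of $z$. Let $R^*$ be the infimum of $\|z\|_\infty/\|z\|_0$ over all SDFs, with $\inf\emptyset=\infty$.

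**Lemma 1** *$\Omega^*\le R^*$. Moreover, $R^*$ does not decrease if the space and the filtration are enlarged with an independent Brownian motion.*

**Proof.** Every gain satisfies $X\le\sum_{j<N}h_j\cdot(M_{\tau_{j+1}}-M_{\tau_j})$. Hence $\mathbb E(zX)\le0$, and $\|z\|_0\,\mathbb E(X^+)\le\|z\|_\infty\,\mathbb E(X^-)$. If $(z,M)$ lives on the enlarged space, replace it with $\mathbb E(z|\mathcal F_T)$ and $\mathbb E_{\mathbb Q}(M_T|\mathcal F_t)=\mathbb E_{\mathbb Q}(M_t|\mathcal F_t)$. By convexity, all the bounds are preserved. □

For $\kappa>0$, the *net Sharpe ratio* $\lambda(\kappa)$ is the least $\ell\ge0$ such that, $dt\otimes\mathbb P$ almost everywhere,
$$\mu_t\cdot h-\kappa\|h\|\le\ell\,|\sigma_t^\top h|\qquad\text{for all }h\in\mathbb R^d,\tag{3}$$
with $\lambda(\kappa)=\infty$ if there is none. Taking limits in (3) shows that the non-increasing function $\lambda$ is right-continuous, and that a single null set serves for all $\kappa$. We redefine $\mu=0$ on that set.

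**Lemma 2** *If $\lambda(\kappa)<\infty$, let $\vartheta_t(\kappa)$ be the vector $\theta$ of least Euclidean norm with $\|\mu_t-\sigma_t\theta\|_*\le\kappa$. It exists, it is a Borel function of $(\mu_t,\sigma_t,\kappa)$, and*
$$|\vartheta_t(\kappa)|\le\lambda(\kappa),\qquad\|\mu_t-\sigma_t\vartheta_t(\kappa)\|_*\le\min\{\kappa,\|\mu_t\|_*\}.\tag{4}$$

**Proof.** The compact convex set $\{x+\sigma_t\theta;\ \|x\|_*\le\kappa,\ |\theta|\le\lambda(\kappa)\}$ has support function $\kappa\|h\|+\lambda(\kappa)|\sigma_t^\top h|$, so it contains $\mu_t$ by (3). This gives existence and the first bound. The second holds because $\vartheta_t(\kappa)=0$ if $\kappa\ge\|\mu_t\|_*$. Lastly, $\vartheta_t(\kappa)$ is the limit as $n\to\infty$ of the unique minimizers of $|\theta|^2+n(\|\mu_t-\sigma_t\theta\|_*-\kappa)^+$, which are continuous in $(\mu_t,\sigma_t,\kappa)$. □

The results will involve
$$J=\int_{1/(4T)}^\infty\lambda(\kappa)^2d\kappa,\qquad \lambda_0=\lambda\Big(\frac1{2T}\Big),$$
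which satisfy $\lambda_0^2\le4TJ$ by monotonicity. If $\mu$ and $\sigma$ are constant then $\lambda$ does not depend on the horizon, and we define
$$F(T)=T\sup_{\kappa\ge1/T}\big(\sqrt\kappa\,\lambda(\kappa)+\lambda(\kappa)^2\big)=\sup_{0<\tau\le T}\frac T\tau\big(SR(\tau)+SR(\tau)^2\big).\tag{5}$$
Here $SR(\tau)=\sqrt\tau\,\lambda(1/\tau)$ is the positive part of the best Sharpe ratio of a portfolio held for a time $\tau$, net of its purchase cost. Notice that $F(aT)\ge aF(T)$ for $a\ge1$. Notice also that $F$ is obtained from static concave problems, since
$$\tfrac12\lambda(\kappa)^2=\sup_h\Big\{\mu\cdot h-\kappa\|h\|-\tfrac12|\sigma^\top h|^2\Big\}.$$

We will use standard stochastic calculus (Revuz and Yor, 1999) and the lemma of Khas'minskii (1959) in the following form. If $q$ is progressively measurable and $\mathbb E(\int_t^T|q_s|ds\,|\,\mathcal F_t)\le\alpha<1$ for every $t$, then
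$$e^{-\alpha}\le\mathbb E\Big(\exp\int_t^Tq_s\,ds\,\Big|\,\mathcal F_t\Big)\le\frac1{1-\alpha}.\tag{6}$$
The lower bound is Jensen's inequality. The upper one follows by expanding the exponential in iterated integrals.

## 3 Building bounded discount factors

We will keep the logarithm of the SDF between two barriers which separate at speed $c$ each. Near a barrier the SDF must lose its volatility, so it can only remove part of the price drift. The task is to show that the spread absorbs the remainder.

### 3.1 A martingale between two barriers

Fix $c>0$ and set
$$r_0=\min\{T,1/c\},\qquad A(r)=\tfrac12\min\{r,r_0\}.$$
Consider two progressively measurable fields $\theta^+_t(r)$ and $\theta^-_t(r)$, $r>0$. We call them *admissible* if they are locally Lipschitz in $r$, uniformly in time and state, if both equal the same process $\theta^*_t$ for $r\ge r_0$, and if
$$|\theta^\pm_t(r)|\le\frac c2\sqrt{\min\{r,r_0\}}.\tag{7}$$
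Enlarge the space with an independent real Brownian motion $W'$, keeping the notation $\mathcal F_t$. Consider the equation
$$du_t=-\frac c2A(r_t)\,dt-\frac{\theta_t}c\cdot dW_t-\sqrt{A(r_t)-\frac{|\theta_t|^2}{c^2}}\;dW'_t,\qquad u_0=0,\tag{8}$$
where
$$r_t^\pm=t+r_0\mp u_t,\qquad r_t=\min\{r_t^+,r_t^-\},\qquad\theta_t=\theta_t^+(r_t^+)+\theta_t^-(r_t^-)-\theta_t^*.$$
Since $r_t^++r_t^-\ge2r_0$, at most one of $r_t^\pm$ is below $r_0$. Hence $\theta_t=\theta_t^\pm(r_t)$ for the sign such that $r_t^\pm=r_t$.

**Lemma 3** *For admissible fields, (8) has a solution on $[0,T]$ with $r_t>0$. The variable $z=e^{cu_T}$ satisfies $\mathbb E(z)=1$ and*
$$\log(\|z\|_\infty/\|z\|_0)\le4cT.\tag{9}$$
*Under $d\mathbb Q=z\,d\mathbb P$, the process $W+\int\theta\,dt$ is a Brownian motion and $r^\pm$ has drift $1\mp cA(r_t)/2\ge3/4$. Moreover,*
$$d\langle r^\pm\rangle_t=A(r_t)\,dt,\qquad d\langle r^\pm,W\rangle_t=\pm(\theta_t/c)\,dt.\tag{10}$$

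**Proof.** By (7), the expression under the square root is at least $A(r_t)/2$. The coefficients of (8) are thus bounded, and locally Lipschitz in $u$ while $r_t>0$. A solution exists until $r_t$ reaches zero.

Since $cA\le1/2$, the $\mathbb P$-drift of $r^\pm$ is at least $3/4$. Since $A(r_t)\le r_t^\pm/2$, the drift of $1/r^\pm$ is at most $(-3/4+1/2)/(r^\pm)^2<0$. Thus $1/r^\pm$ is a positive local supermartingale, and it cannot explode. Therefore $|u_t|<t+r_0\le2T$ on $[0,T]$, which gives (9). By Itô's formula $e^{cu}$ is a local martingale, and it is bounded. The rest is Girsanov's theorem. □

Near zero, $r$ behaves like a multiple of a transient squared Bessel process. The next estimate expresses this fact.

**Lemma 4** *Let $\mathbb Q'$ be an equivalent probability under which both $r^+$ and $r^-$ have drift at least $1/2$. If $g\ge0$ is a Borel function vanishing on $[r_0,\infty)$ then, for every $t$,*
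$$\mathbb E_{\mathbb Q'}\Big(\int_t^Tg(r_s)\,ds\,\Big|\,\mathcal F_t\Big)\le8\int_0^{r_0}g(r)\,dr.\tag{11}$$

**Proof.** After integration over an event of $\mathcal F_t$, both sides are integrals of $g$ against finite measures. We may therefore assume that $g$ is continuous with compact support in $(0,r_0)$. Define $f$ by $f(0)=0$ and $f'(r)=4r^{-2}\int_0^rvg(v)\,dv$. Then
$$0\le f\le4\int_0^{r_0} g,\qquad f'\ge0,\qquad\tfrac12f'+\tfrac r4f''=g,$$
and $f''\le0$ on $[r_0,\infty)$.

We have $A(r_s)\le r_s^\pm/2$, with equality if $r_s^\pm<r_0$. Hence the drift of the bounded process $f(r_s^\pm)$ is at least $g(r_s^\pm)$. By localization, the conditional expectation of $\int_t^Tg(r^\pm_s)ds$ is at most $4\int g$. Finally, $g(r_s)=g(r_s^+)+g(r_s^-)$. □

The $\mathbb Q$-drift of the prices will be denoted by
$$\rho_t=\mu_t-\sigma_t\theta_t.$$

### 3.2 Choosing the fields: General approach

**Lemma 5** *Suppose that $J<\infty$, $c>0$ and $c\ge16\max\{\sqrt J,\lambda_0^2\}$. There exist admissible fields and a function $g\ge0$, vanishing on $[r_0,\infty)$, such that*
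$$\|\rho_t\|_*\le\min\Big\{\|\mu_t\|_*,\ \frac1{2T}+g(r_t)\Big\},\qquad\int_0^{r_0}g\le\frac1{32}.\tag{12}$$

**Proof.** Put $\kappa_0=1/(2T)$. Since $\lambda$ is right-continuous and tends to zero at infinity, we can define the non-increasing function
$$\kappa(v)=\min\{\kappa\ge\kappa_0;\ \lambda(\kappa)^2\le c^2v/4\},\qquad v>0.$$
We have $c\ge16\lambda_0^2$ and $c^2T\ge256JT\ge64\lambda_0^2$. Hence $\lambda_0^2\le c^2r_0/8$, and $\kappa(v)=\kappa_0$ for $v\ge r_0/2$. By (4), the fields
$$\theta_t^\pm(r)=\frac2r\int_{r/2}^r\vartheta_t(\kappa(v))\,dv$$
are admissible, with $\theta_t^*=\vartheta_t(\kappa_0)$. The first part of (12) follows from (4) and convexity, with $g(r)=\kappa(r/2)-\kappa_0$.

For $\kappa\ge\kappa_0$, the inequality $\kappa(v)>\kappa$ means that $v<4\lambda(\kappa)^2/c^2$. By Fubini's theorem,
$$\int_0^{r_0}g=2\int_0^\infty(\kappa(v)-\kappa_0)\,dv=\frac8{c^2}\int_{\kappa_0}^\infty\lambda(\kappa)^2d\kappa\le\frac1{32}.\qquad□$$

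### 3.3 Choosing the fields: Constant coefficients

Lemma 5 controls $\rho$ in absolute value, so the contributions of the different scales of $r$ add up. Under constant coefficients they can be made to cancel. We will choose the fields so that $\rho$ is, up to a small constant vector, the drift of a bounded function of $r$.

**Lemma 6** *There is a universal constant $K\ge2$ with the following property. Suppose that $\mu$ and $\sigma$ are constant, $0<\eta\le1$, $c>0$ and $cT\ge K^2F(T/\eta)$. Then there exist admissible fields, a vector $\delta$, and a smooth $y:(0,\infty)\to\mathbb R^d$ vanishing on $[r_0,\infty)$, such that $y(r_t)$ is an Itô process with $\mathbb Q$-drift $\rho_t-\delta$ and*
$$\|\delta\|_*\le\eta/T,\qquad\|y(r)\|_*\le4\eta,\tag{13}$$
$$\|y'(r)\|_*\le K\min\{\eta/r,\|\mu\|_*\},\qquad\|\sigma\theta_t\|_*\le K\|\mu\|_*.\tag{14}$$

**Proof.** Fix a smooth probability density $\varphi$ supported in $[1/2,1]$. For a locally bounded Borel vector function $f$ on $(0,\infty)$ put
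$$Hf(r)=\int\varphi(v/r)f(v)\,dv=r\int\varphi(s)f(rs)\,ds.$$
This function is smooth, and
$$(Hf)'(r)=-\int s\varphi'(s)f(rs)\,ds,\qquad r(Hf)''(r)=\int\big(s^2\varphi''(s)+2s\varphi'(s)\big)f(rs)\,ds.$$
Hence there is a universal $K_1$ such that, for every norm $\mathcal N$,
$$\mathcal N\big((Hf)'(r)\big)+r\,\mathcal N\big((Hf)''(r)\big)\le K_1\sup_{[r/2,r]}\mathcal N(f).\tag{15}$$
Take $K=2+5K_1$.

*Step 1. Definition of the fields.* Let $\theta^*=\vartheta(\eta/T)$ and $\delta=\mu-\sigma\theta^*$. Let $\theta^0(v)=\vartheta(\eta/v)$ for $v<r_0/2$, and $\theta^0(v)=\theta^*$ otherwise. Set $\Psi=H(\theta^*-\theta^0)$, which vanishes on $[r_0,\infty)$, and define
$$y=\sigma\Psi,\qquad\theta^\pm(r)=\theta^*-\Big(1\mp\frac{cr}4\Big)\Psi'(r)-\frac r4\Psi''(r).\tag{16}$$

*Step 2. Admissibility.* Only (7) needs proof. The hypothesis says that $\sqrt\kappa\,\lambda(\kappa)+\lambda(\kappa)^2\le\eta c/K^2$ for $\kappa\ge\eta/T$. By (4),
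$$|\theta^*|^2\le\frac{\min\{c^2T,c\}}{K^2}=\frac{c^2r_0}{K^2},\qquad|\theta^0(v)|\le\frac{2c\sqrt v}K\quad(v>0).$$
This gives (7) for $r\ge r_0$. For $r<r_0$ write $\Psi(r)=r\theta^*-\Theta(r)$, where $\Theta=H\theta^0$. The leading term $\theta^*$ of (16) cancels, and
$$\theta^\pm(r)=\pm\frac{cr}4\theta^*+\Big(1\mp\frac{cr}4\Big)\Theta'(r)+\frac r4\Theta''(r).$$
Using (15) and $cr\le c\sqrt{rr_0}\le1$, we obtain
$$|\theta^\pm(r)|\le\frac{1+10K_1}{4K}\,c\sqrt r\le\frac c2\sqrt r.$$

*Step 3. The drift.* By Lemma 3 and Itô's formula, $\Psi(r_t^\pm)$ has $\mathbb Q$-drift $\theta^*-\theta^\pm(r_t^\pm)$. Indeed, $A(r_t)=r_t^\pm/2$ when $r_t^\pm<r_0$, and both expressions vanish otherwise. Hence $y(r_t)=y(r_t^+)+y(r_t^-)$ has drift $\sigma(\theta^*-\theta_t)=\rho_t-\delta$.

*Step 4. The bounds.* By (4), $\|\delta\|_*\le\eta/T$ and $\|\sigma\theta^*\|_*\le2\|\mu\|_*$. Also by (4), the function $f=\sigma(\theta^*-\theta^0)$ satisfies $\|f(v)\|_*\le2\min\{\eta/v,\|\mu\|_*\}$. Since $y=Hf$, we get $\|y\|_*\le4\eta$, and (15) gives
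$$\|y'(r)\|_*+r\|y''(r)\|_*\le4K_1\min\{\eta/r,\|\mu\|_*\}.$$
Finally, (16) yields $\|\sigma\theta^\pm(r)\|_*\le(2+5K_1)\|\mu\|_*$. □

**Remark 7** The function $\lambda$ is the approximation functional of $\mu$ for the couple formed by the dual cost norm and the Sharpe norm. Averaging near-optimal decompositions over scales, as $H$ does, is a classical device of real interpolation (see the trace method in Bergh and Löfström, 1976). Here it is combined with the generator of $r$, which reproduces constants when applied to $r\theta^*$, up to the small term in Step 2. □

## 4 Pricing models and optimal omega

### 4.1 Random coefficients

**Theorem 8** *In every market (1) with $J<\infty$,*
$$\log\Omega^*\le\log R^*\le64\,T\max\{\sqrt J,\lambda_0^2\}.$$

**Proof.** Take any $c>16\max\{\sqrt J,\lambda_0^2\}$ and the fields of Lemma 5. By (11) and (12),
$$\mathbb E_{\mathbb Q}\Big(\int_t^T\|\rho_s\|_*\,ds\,\Big|\,\mathcal F_t\Big)\le\frac12+\frac8{32}=\frac34.\tag{17}$$
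The $\mathbb Q$-local martingale $P-\int\rho\,ds$ has an integrable supremum, by (1), (17) and the boundedness of $z$. It is therefore a martingale. Consequently, $M_t=\mathbb E_{\mathbb Q}(P_T|\mathcal F_t)$ satisfies
$$\|M_t-P_t\|_*=\Big\|\mathbb E_{\mathbb Q}\Big(\int_t^T\rho_s\,ds\,\Big|\,\mathcal F_t\Big)\Big\|_*\le\frac34.$$
Thus $z$ is an SDF, and (9) and Lemma 1 apply. □

**Theorem 9** *Let $\ell:(0,\infty)\to[0,\infty)$ be non-increasing, and fix $T>0$. Every market (1) with $\lambda\le\ell$ has $\Omega^*<\infty$ if and only if*
$$\int_1^\infty\ell(\kappa)^2d\kappa<\infty.$$
*If the integral diverges, there is a counterexample with one asset, $\|h\|=|h|$ and $0\le\mu_t\le\sigma_t$.*

**Proof.** Sufficiency follows from Theorem 8. Suppose that the integral diverges. Replacing $\ell(\kappa)$ with $\kappa^{-1}\int_\kappa^{2\kappa}\min\{\ell,1\}$, we may assume that $\ell$ is locally Lipschitz and $0<\ell\le1$.

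*Step 1. An auxiliary function.* Fix an integer $n\ge1$. For $u\ge0$ put
$$b(u)=2n(u+2),\qquad s(u)=\frac{b(u)}{\ell(b(u))},\qquad q(u)=\frac{b(u)}{s(u)^2}=\frac{\ell(b(u))^2}{b(u)}.$$
The divergence gives $\int_0^\infty uq(u)\,du=\infty$, so we can choose $a$ with $\int_0^auq(u)\,du=2$. Define
$$f(u)=u+\int_0^a\min\{u,w\}\,q(w)\,dw.$$
Then $f(u)\le u+2$, with equality for $u\ge a$. Also $f(u)\le4u$, because $\int_0^aq\le\int_0^1q+2\le3$. Moreover, $f'\ge1$ and $f''=-q\,1_{(0,a)}$ almost everywhere. Hence
$$bf'+\tfrac12s^2f''\ge\tfrac12b\ge nf,\qquad f(2a+2)=2f(a).\tag{18}$$

*Step 2. A market.* Let $U$ start at $a$ and follow $dU=b(U)dt+s(U)dW$. It is absorbed at $0$, and it restarts at $a$ whenever it reaches $2a+2$. Let $N_t$ count the restarts. If $\zeta>0$ is the first exit time from $(0,2a+2)$, then
$$\mathbb P(N_T\ge j)\le e^{xT}\,\big(\mathbb E(e^{-x\zeta})\big)^j\qquad\text{for every }x>0.$$
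Taking $x$ large shows that $\mathbb E(2^{N_T})<\infty$.

Define the price by $dP=1_{\{U>0\}}\big(b(U)dt+s(U)dW\big)$. For every $\kappa$, either $b(U)\le\kappa$ or $b(U)/s(U)=\ell(b(U))\le\ell(\kappa)$. Thus $\lambda\le\ell$.

*Step 3. A strategy.* Start with capital $a+2$ and hold $2^{N_t}$ units. Each purchased unit reduces the liquidation value by $2$, so this value equals $V_t=2^{N_t}U_t\ge0$. By (18) and Itô's formula, $e^{-nt}2^{N_t}f(U_t)$ is a continuous local submartingale. It is dominated by an integrable variable, so
$$\mathbb E(V_T)\ge\tfrac14\,\mathbb E\big(2^{N_T}f(U_T)\big)\ge\tfrac14e^{nT}(a+2).$$
Closing the position at the $j$-th restart, or at $T$ if earlier, gives a gain $X_j\ge-(a+2)$ in the sense of Section 2. By dominated convergence, $\mathbb E(X_j)\to\mathbb E(V_T)-(a+2)$. Then (2) gives $\Omega^*\ge e^{nT}/4$.

Finally, draw $n$ at time zero, independently of $W$, with positive probabilities decreasing fast enough for (1) to hold. Trading only when a given $n$ is drawn shows that $\Omega^*\ge e^{nT}/4$ for every $n$. □

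### 4.2 Constant coefficients

**Lemma 10** *Let $X_1,\dots,X_N$ be gains of strategies trading in consecutive intervals $[t_{j-1},t_j]\subset[0,T]$. Suppose that $|X_j|\le a$ and $\mathbb E(X_j|\mathcal F_{t_{j-1}})=b$ for positive constants $a,b$. Then $\log\Omega^*\ge2Nb/a$.*

**Proof.** Put $V_j^\pm=\prod_{i\le j}(1\pm X_i/a)\ge0$. Then
$$X=V_N^+-V_N^-=\sum_{j=1}^N\frac{V_{j-1}^++V_{j-1}^-}a\,X_j$$
is a gain, and $X^-\le V_N^-$. Since $\mathbb E(V_N^\pm)=(1\pm b/a)^N$, inequality (2) gives $(1+b/a)^N\le\beta(1-b/a)^N$. The result follows from $\log\frac{1+x}{1-x}\ge2x$. □

**Theorem 11** *There is a universal constant $C$ such that, in every market (1) with constant $\mu$ and $\sigma$,*
$$F(T/88)\le\log\Omega^*\le\log R^*\le F(CT).$$

**Proof.** *Upper bound.* We may assume that $F(5T)<\infty$. Apply Lemma 6 with $\eta=1/5$ and any $c>K^2F(5T)/T$. The process
$$M_t=P_t-y(r_t)-t\delta$$
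has null $\mathbb Q$-drift and an integrable supremum, so it is a martingale. By (13), $\|M_t-P_t\|_*\le5\eta=1$. Thus (9) gives $\log R^*\le4K^2F(5T)\le F(20K^2T)$.

*Lower bound.* Fix $\kappa\ge8/T$ and $0<\ell<\lambda(\kappa)$. It suffices to prove that
$$\log\Omega^*\ge\frac T{88}\big(\sqrt\kappa\,\ell+\ell^2\big).\tag{19}$$
There is a portfolio $h$ with $m:=\mu\cdot h>\kappa\|h\|+\ell|\sigma^\top h|$. If $\sigma^\top h=0$, holding it until $T$ yields a sure profit, and $\Omega^*=\infty$. Otherwise normalize $|\sigma^\top h|=1$ and put $\tau=1/\kappa$. Then $m>\ell$, $\|h\|<m\tau$, and $h\cdot(P_t-P_0)=mt+B_t$ for a Brownian motion $B$.

Suppose first that $m\sqrt\tau\ge1$. Holding $h$ until $T$ gives a Gaussian gain whose mean is $x\ge m\sqrt T/2$ standard deviations. With $\phi$ the standard normal density, and in units of the standard deviation, its expected positive part is at least $\phi(0)$. Its expected negative part is
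$$\int_0^\infty w\,\phi(w+x)\,dw\le e^{-x^2/2}\phi(0).$$
Hence $\log\Omega^*\ge m^2T/8\ge T(\sqrt\kappa\,m+m^2)/16$, which implies (19).

Suppose now that $m\sqrt\tau<1$. Take $N=\lfloor T/(8\tau)\rfloor\ge T/(16\tau)$ consecutive intervals of length $8\tau$. In each one buy $h$ at the start. Sell it when $B$ has moved by $\sqrt{8\tau}$, or at the end of the interval if earlier.

The exit time $\zeta$ of a Brownian motion from $(-1,1)$ has $\mathbb E(\zeta)=1$ and $\mathbb E(\zeta^2)=5/3$. Since $\min\{\zeta,1\}\ge\zeta-\zeta^2/4$,
$$\mathbb E(\min\{\zeta,1\})\ge7/12.\tag{20}$$
The gains of the intervals are identically distributed and independent of the past, and
$$\mathbb E(X_j)\ge\tfrac7{12}\,8m\tau-2m\tau\ge2m\tau,\qquad|X_j|\le\sqrt{8\tau}+8m\tau\le11\sqrt\tau.$$
Lemma 10 gives $\log\Omega^*\ge T\sqrt\kappa\,m/44$. This implies (19), because $m^2\le\sqrt\kappa\,m$. □

Theorem 11 turns a bound on omega into a restriction on expected returns. For moderate values of omega this restriction is also sufficient, up to a constant.

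**Corollary 12** *There are universal constants $\gamma_1,\gamma_2>0$ with the following property. Let $\mu$ and $\sigma$ be constant, let $L>0$, and consider the condition*
$$T\mu\cdot h\le\gamma\Big(\|h\|+\|h\|^{1/3}\big(L\sqrt T\,|\sigma^\top h|\big)^{2/3}\Big)\qquad\text{for all }h.\tag{21}$$

*a) If $\log\Omega^*\le L$ then (21) holds with $\gamma=\gamma_1$.*

*b) If $L\le1$ and (21) holds with $\gamma=\gamma_2$ then $\log\Omega^*\le L$.*

**Proof.** *a)* For $\kappa\ge88/T$, Theorem 11 gives $\mu\cdot h\le\kappa\|h\|+88L|\sigma^\top h|/(T\sqrt\kappa)$. Choose $\kappa=\max\{88/T,\ (L|\sigma^\top h|/(T\|h\|))^{2/3}\}$.

*b)* Take $\gamma_2=1/(2C)$, with $C\ge1$ as in Theorem 11, and let $\kappa\ge1/(CT)$. By (21) and the weighted arithmetic-geometric mean inequality,
$$\mu\cdot h\le\frac\kappa2\|h\|+\frac\kappa3\|h\|+\frac{\gamma_2^{3/2}L}{T\sqrt\kappa}\,|\sigma^\top h|.$$
Hence $\lambda(\kappa)\le\gamma_2L/(T\sqrt\kappa)$, and $F(CT)\le L/2+L^2/4\le L$. □

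### 4.3 Proportional spreads

Consider now positive prices
$$dS_t^i=S_t^i\,(\mu_t^i\,dt+\sigma_t^i\cdot dW_t),\qquad i=1,\dots,d,$$
with constant initial values and integrable suprema. Asset $i$ is bought at $(1+\varepsilon)S^i$ and sold at $(1-\varepsilon)S^i$. The martingale in the definition of an SDF must now satisfy $|M^i-S^i|\le\varepsilon S^i$. Lemmas 1 and 10 hold with the same proofs.

We define $\lambda$, $J$, $\lambda_0$ and $F$ from $\mu$, the matrix $\sigma$ with rows $\sigma^i$, and the norm $\|h\|=\varepsilon|h|_1$, whose dual is $|\cdot|_\infty/\varepsilon$. Section 3 only involves these data, so it still applies.

**Lemma 13** *In the setting of Lemma 3, let $Y>0$ have a constant initial value, an integrable supremum, and dynamics $dY/Y=q\,dt+dL$. Suppose that $q$ is bounded and that $L$ is a continuous $\mathbb Q$-local martingale with $|d\langle L,r^\pm\rangle|\le dt/4$. Then the stochastic exponential $\mathcal E(L)_T$ is the $\mathbb Q$-density of a probability $\mathbb Q'$ satisfying (11), and*
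$$\mathbb E_{\mathbb Q}(Y_T|\mathcal F_t)=Y_t\,\mathbb E_{\mathbb Q'}\Big(\exp\int_t^Tq_s\,ds\,\Big|\,\mathcal F_t\Big).\tag{22}$$

**Proof.** The process $\mathcal E(L)=(Y/Y_0)\exp(-\int q\,ds)$ has an integrable supremum, so it is a martingale. By Girsanov's theorem, the $\mathbb Q'$-drifts of $r^\pm$ are at least $3/4-1/4$, and Lemma 4 applies. Equality (22) is Bayes' rule. □

**Theorem 14** *There is a universal constant $C$ such that the following holds. Suppose that $0<\varepsilon\le1/3$ and $|\mu_t|_\infty\le\bar\mu$ for a constant $\bar\mu>0$.*

*a) If $J<\infty$ then $\log R^*\le64\,T\max\{\sqrt J,\lambda_0^2,\bar\mu\}$.*

*b) If $\mu$ and $\sigma$ are constant then $\log R^*\le F(CT)+C\bar\mu T\log(1/\varepsilon)$.*

*c) If $\mu\ne0$ and $\sigma$ are constant, and $\sigma\sigma^\top$ is regular, then*
$$\frac{T\Lambda}5\le\liminf_{\varepsilon\to0}\sqrt\varepsilon\,\log\Omega^*\le\limsup_{\varepsilon\to0}\sqrt\varepsilon\,\log R^*\le C\,T\Lambda,$$
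*where*
$$\Lambda=\max_{\mu\cdot h>0}\frac{(\mu\cdot h)^{3/2}}{|\sigma^\top h|\,|h|_1^{1/2}}.$$

**Proof.** *a)* Apply Lemma 5 with $c=16\max\{\sqrt J,\lambda_0^2,\bar\mu\}$. By (12), $|\rho^i|\le\bar\mu$, so $|\sigma^i\cdot\theta|\le2\bar\mu\le c/8$. In view of (10), Lemma 13 applies to $Y=S^i$ with $q=\rho^i$. By (11) and (12), the hypothesis of (6) holds under $\mathbb Q'$ with $\alpha=3\varepsilon/4\le\varepsilon/(1+\varepsilon)$. By (22), the martingale $\mathbb E_{\mathbb Q}(S_T^i|\mathcal F_t)$ lies between bid and ask. The measure $\mathbb Q$ is the same for every $i$, so $z$ is an SDF and (9) applies.

*b)* Fix a universal $\eta\in(0,1/20]$ so small that
$$K\eta\le1/4,\qquad16K^2\eta\,\big(2+\log(1/\eta)\big)\le1/4.$$
Apply Lemma 6 with $c=\max\{K^2F(T/\eta)/T,\ 8K\bar\mu\log(1/\varepsilon)\}$, and notice that $\log(1/\varepsilon)\ge1$. Fix $i$, write $p=(y^i)'$, and put
$$Y_t=S_t^i\exp\big(-y^i(r_t)-t\delta^i\big).$$
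By Itô's formula and (10), $dY/Y=q\,dt+dL$ under $\mathbb Q$, where
$$q_t=\frac{r_t}4\,p(r_t)^2\mp\frac{\sigma^i\cdot\theta_t}c\,p(r_t)\qquad\text{when }r_t=r_t^\pm.$$
By (14), $|p(r)|\le K\min\{\eta\varepsilon/r,\bar\mu\}$ and $|\sigma^i\cdot\theta_t|\le K\bar\mu$. Therefore
$$\Big|\frac{d\langle L,r^\pm\rangle}{dt}\Big|\le\frac{K\bar\mu}c+\frac{r_t|p(r_t)|}2\le\frac14,$$
$$|q_t|\le K^2\Big(\varepsilon+\frac{\bar\mu}c\Big)\min\Big\{\frac{\eta\varepsilon}{r_t},\bar\mu\Big\}\,1_{\{r_t<r_0\}},$$
and Lemma 13 applies. We have $\varepsilon+\bar\mu/c\le2/\log(1/\varepsilon)$ and $r_0\le1/\bar\mu$. Hence (11) gives
$$\mathbb E_{\mathbb Q'}\Big(\int_t^T|q_s|\,ds\,\Big|\,\mathcal F_t\Big)\le\frac{16K^2}{\log(1/\varepsilon)}\,\eta\varepsilon\Big(1+\log\frac1{\eta\varepsilon}\Big)\le\frac\varepsilon4.$$
By (13), $|\log(Y_t/S_t^i)|\le5\eta\varepsilon\le\varepsilon/4$. By (6) and (22), the martingale $M_t^i=\mathbb E_{\mathbb Q}(Y_T|\mathcal F_t)$ satisfies
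$$1-\varepsilon\le e^{-\varepsilon/2}\le\frac{M_t^i}{S_t^i}\le\frac{e^{\varepsilon/4}}{1-\varepsilon/4}\le1+\varepsilon.$$
Thus $z$ is an SDF, and (9) gives the result.

*c)* Maximizing $\sqrt\kappa\,(\mu\cdot h-\kappa\varepsilon|h|_1)$ in $\kappa$ shows that
$$\sup_{\kappa>0}\sqrt\kappa\,\lambda(\kappa)=\frac{2\Lambda}{3\sqrt{3\varepsilon}}.$$
Besides, $\lambda$ is bounded by the frictionless Sharpe ratio, which is finite. The upper bound then follows from *b)*.

For the lower bound take a maximizer $h$ with $|\sigma^\top h|=1$, and put
$$m=\mu\cdot h,\qquad\tau=\varepsilon|h|_1/m,\qquad\Delta=8\tau.$$
Invest the amounts $h_i$ at time zero. The gain before costs is $\Gamma_t=\sum_ih_i(S_t^i/S_0^i-1)$. Close the position at the first time $\zeta$ at which $t=\Delta$, or $|\Gamma_t|=\sqrt\Delta$, or $\max_i|S_t^i/S_0^i-1|=\Delta^{1/4}$.

Let $\varepsilon\to0$. Up to $\zeta$ the drift of $\Gamma$ is $m+o(1)$, and the total cost is $(2+o(1))m\tau$, both uniformly. The process $(\Gamma_{\Delta s}/\sqrt\Delta)_{s\le1}$ converges in law to a Brownian motion, and the probability that the third closing rule applies tends to zero. The exit time from $(-1,1)$, capped at one, is continuous at almost every Brownian path. Thus (20) gives $\liminf\mathbb E(\zeta)/\Delta\ge7/12$, and the net gain satisfies
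$$\mathbb E(X_1)\ge(8/3+o(1))\,m\tau,\qquad|X_1|\le(1+o(1))\sqrt{8\tau}.$$
Repeat this operation on $\lfloor T/\Delta\rfloor$ consecutive intervals. Lemma 10 gives
$$\log\Omega^*\ge(1+o(1))\frac{Tm}{3\sqrt{2\tau}}=(1+o(1))\frac{T\Lambda}{3\sqrt{2\varepsilon}},$$
and $3\sqrt2<5$.

The numbers of shares used here are not bounded. To fix this, stop trading once an interval starts with some price below $1/n$. The resulting gains are uniformly bounded and converge as $n\to\infty$ to the gain used in Lemma 10, so (2) passes to the limit. □

Statement *a)* covers every model with bounded drift and bounded market price of risk. Indeed, if the latter is at most $\ell$ then $J\le\ell^2\bar\mu/\varepsilon$. The Heston model with a constant premium has an unbounded market price of risk, but a small change in the proof covers it.

**Corollary 15** *Consider the Heston model*
$$dS=S\,(\mu\,dt+\sqrt v\,dW^1),\qquad dv=a(b-v)\,dt+\nu\sqrt v\,\big(\varrho\,dW^1+\sqrt{1-\varrho^2}\,dW^2\big),$$
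*with constants $\mu,a,b,\nu,v_0>0$ and $-1\le\varrho\le0$, where $S$ is the only traded risky asset. Then $\Omega^*\le R^*<\infty$ for every $T$ and every $\varepsilon\in(0,1)$.*

**Proof.** When $S$ is taken as numeraire (after localization), the drift of $v$ is at most $ab$. Hence $S$ is bounded in $L\log L$, and its supremum is integrable by Doob's inequality.

We may assume that $\varepsilon<1/3$. For $0<\gamma<1$, build $\mathbb Q$ as in Theorem 14*a*, using the truncated drift $\mu1_{\{v\ge\gamma\}}$, which has a bounded market price of risk. Lemma 13 applies to $Y=S$, with $q=\rho+\mu1_{\{v<\gamma\}}$. The vectors of Lemma 2, and therefore $\theta$, have a non-negative first coordinate and a null second one. The $\mathbb Q'$-drift of $v$ is thus
$$a(b-v)+\nu\varrho\sqrt v\,(\sqrt v-\theta^1)\ge ab-(a+\nu)v.$$
Put $p=\min\{1/2,ab/\nu^2\}$ and $f(v)=\int_0^v(w+\gamma)^{-p}e^{-w}dw$. Then $0\le f\le2$ and $vf'(v)\le1$. The drift of $f(v)$ is at least $\frac{ab}2f'(v)-(a+\nu+\nu^2/2)$. Since $f'\ge(2\gamma)^{-p}/e$ on $[0,\gamma]$,
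$$\mathbb E_{\mathbb Q'}\Big(\int_t^T1_{\{v_s<\gamma\}}\,ds\,\Big|\,\mathcal F_t\Big)\le D\gamma^p,$$
where $D$ does not depend on $\gamma$ or $t$. For small $\gamma$ we have $3\varepsilon/4+\mu D\gamma^p\le\varepsilon/(1+\varepsilon)$, and the proof of Theorem 14*a* ends as before. □

**Remark 16** The martingale $M$ is itself a frictionless price process whose SDF is $z$. Hence these results also answer the question of Balbás *et al.* (2018) about modified models. Under the assumptions of Theorem 14*c*, ask for the least uniform relative change of the prices after which some SDF satisfies $\|z\|_\infty/\|z\|_0\le\beta$. As $\beta\to\infty$, this change equals $(T\Lambda/\log\beta)^2$ up to universal factors. □

## 5 Markets with many assets

### 5.1 Derivative markets

Balbás *et al.* (2018, Remark 34) argue that the frictionless optimal omega diverges as more and more strikes become available. Consider a B&S underlying $S$ with scalar drift $\mu$ and volatility $\sigma>0$. Let the traded assets be any number of European puts with maturity $T$ and strikes at most $a$. They are traded dynamically at their B&S prices, with a half-spread of $\varepsilon$ money units.

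All the puts have market price of risk $\mu/\sigma$, so $\lambda\le|\mu|/\sigma$. The drift of a put is $\mu S$ times its delta, and the B&S formula bounds its absolute value by $|\mu|a$. Thus $\lambda(\kappa)=0$ for $\kappa\ge|\mu|a/\varepsilon$. Theorem 8 gives
$$\log\Omega^*\le64\,T\max\Big\{\frac{|\mu|^{3/2}\sqrt a}{\sigma\sqrt\varepsilon},\ \frac{\mu^2}{\sigma^2}\Big\},$$
however many options are listed.

### 5.2 Portfolio choice

Consider $d$ independent assets in (1), each with volatility $\sigma>0$ and half-spread $\varepsilon$, and with constant drifts $\mu_1\ge\dots\ge\mu_d\ge0$. Applying Corollary 12*a* to one unit of each of the first $j$ assets shows that $\log\Omega^*\le L$ forces
$$\mu_j\le\gamma_1\Big(\frac\varepsilon T+\Big(\frac{\varepsilon\sigma^2L^2}{T^2j}\Big)^{1/3}\Big).$$
This is a counterpart, for omega and under spreads, of the bound on pricing errors of Ross (1976).

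The exponent $1/3$ also separates Theorems 8 and 11. Take $\sigma=1$ and $\mu_j=j^{-1/3}$, and write $x=\kappa\varepsilon$. Then
$$\lambda(\kappa)^2=\sum_j\big((\mu_j-x)^+\big)^2\le2\int_x^\infty\frac{w-x}{w^3}\,dw=\frac1x.$$
For $d^{-1/3}/2\le x\le1/2$, at least $1/(16x^3)$ assets have $\mu_j\ge2x$, so $\lambda(\kappa)^2\ge1/(16x)$. Hence $J\ge(\log d)/(48\varepsilon)$ for small $\varepsilon$, and the bound of Theorem 8 is at least of order $T\sqrt{(\log d)/\varepsilon}$. By contrast, Theorem 11 shows that the lower and upper limits of $\sqrt\varepsilon\log\Omega^*$, as $\varepsilon\to0$, lie between two universal positive multiples of $T$ for every $d$.

## 6 Conclusion

For continuous Itô prices with spreads fixed in money units, square integrability of the net Sharpe ratio guarantees an SDF bounded above and away from zero. No weaker upper bound on that ratio does. Under constant coefficients the most profitable holding period alone determines the order of the logarithm of the optimal omega, whatever the number of assets. Proportional spreads remove the unbounded omega of the B&S model, and of the Heston model with a constant positive premium and non-positive correlation.

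The results have three limitations. The constants are not optimized, so they give orders of magnitude rather than numerical values. Under proportional spreads the matching lower bound is only proved in the small spread limit. Lastly, prices with jumps are not covered.
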